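# A Lifting of Polynomial Dimension for the Path-Metric of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell^1$-path-metric controls how a ReLU network responds to changes of its weights, and it is invariant under neuron-wise rescaling. It is defined in a space with one coordinate per path, whose dimension is exponential in the depth. We ask how many coordinates are really needed. For every DAG network with $n$ weights, we construct a single nonlinear map into $\ell^1$ of dimension $2^{O(1/\varepsilon)}\,\mathrm{poly}(n)$ that preserves the path-metric within a factor $1+\varepsilon$, **for all pairs of parameters, at all scales and with all signs**. The exponential dependence on $1/\varepsilon$ is necessary. So is nonlinearity: a linear map of bounded distortion must keep a constant fraction of the dimension. For fully-connected networks with fixed signs, we also determine the optimal trade-off between dimension and distortion for linear maps. As a by-product, the set of all Markov chains with given length and state space, under total variation, embeds almost isometrically into $\ell^1$ of polynomial dimension.

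## 1 Introduction

A basic difficulty in comparing two ReLU networks is that very different weights can implement the same function. Gonon et al. (2025) address it with the *path-lifting* $\Phi(\theta)$, the vector of products of the weights along all paths. They prove that parameters $\theta,\theta'$ with the same signs have realizations $R_\theta,R_{\theta'}$ that satisfy

$$
\|R_\theta(x)-R_{\theta'}(x)\|_1\le \max(\|x\|_\infty,1)\,d(\theta,\theta'),\qquad d(\theta,\theta'):=\|\Phi(\theta)-\Phi(\theta')\|_1 . \tag{1}
$$

On this basis they propose the image of $\Phi$, with the *path-metric* $d$, as a finite-dimensional substitute for the function space.

Its ambient dimension is enormous. A fully-connected network of width $W$ and depth $L$ has $n=LW^2$ weights and $N=W^{L+1}$ paths. We ask whether a much smaller lifting carries the same geometry: for which $k$ and $D$ is there a map $\Psi$ with values in $\mathbb R^k$ such that, for all $\theta,\theta'$,

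$$
d(\theta,\theta')\le\|\Psi(\theta)-\Psi(\theta')\|_1\le D\,d(\theta,\theta')\,? \tag{2}
$$

We say that such a map has *distortion* $D$. It depends on $\theta$ only through $\Phi(\theta)$, so it is rescaling-invariant, and it can replace $\Phi$ in (1).

Existing tools leave this question unanswered, for two reasons:

- the low-dimensional surrogates of Gonon et al. (2025, Section 4.2) give **one-sided bounds** on $d$, and each can be off by an arbitrarily large factor;
- **there is no Johnson–Lindenstrauss lemma in $\ell^1$** (Brinkman and Charikar, 2005), even for sets with a low-degree polynomial parameterization in few variables (Section 4.2).

**Table 1.** Liftings for a fully-connected network with $n$ weights and $N$ paths. In the second row, $n^2\le k\le N$.

| Map | Signs | Distortion | Dimension |
|---|---|---|---|
| linear in $\Phi$ | arbitrary | $D$ | at least $N/D^2$ |
| best linear in $\Phi$ | fixed | $\Theta(\log N/\log k)$ | $k$ |
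| **best nonlinear** | **arbitrary** | $1+\varepsilon$ | $n^{\Theta(1)}\,2^{\Theta(\min(1/\varepsilon,\,\log N))}$ |

**Main contribution.** We show that (2) holds on every DAG architecture of depth $L$ with

$$
D=1+\varepsilon,\qquad k=O\big(2^{10/\varepsilon}\,n^2L^3\log^2(2n)\big)
$$

(Theorem 4.1), and we prove the lower bounds in Table 1. The construction samples paths at rates that depend on the parameters. The difficulty is to make these rates vary slowly enough as the parameters move. We do so by balancing the mass of the paths over the edges. This assigns to each path a scale whose logarithm is, on average, 1-Lipschitz for the path-metric, regardless of depth and width.

Our results concern dimension. We do not claim that the nonlinear lifting can be evaluated in polynomial time.

**Plan.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the main theorem, discusses its optimality and sketches its proof. Section 5 treats linear liftings, where the path-magnitude pruning scores turn out to be optimal. Complete proofs are in the appendices.

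## 2 Related Work

To our knowledge, no embedding of polynomial dimension and bounded distortion was known for the path-metric, or even for product distributions under total variation. We describe the closest results and the ideas that we borrow.

### 2.1 Compressing Path-Liftings and Distributions

**(i) Coordinates.** Basis paths (Meng et al., 2019) and the local analysis of $\Phi$ (Stock and Gribonval, 2023; Verbockhaven, 2026) describe the degrees of freedom that remain after rescaling. They do not give a uniform comparison of distances.

**(ii) Path sampling.** Barron and Klusowski (2018) view the path weights as a Markov chain and sample from it to approximate a network; see also Theisen et al. (2019). The error is additive. Inequality (2) requires a relative error, even for arbitrarily close networks.

**(iii) Total variation.** Feng et al. (2024) approximate the distance between two given Markov chains. Bhattacharyya et al. (2026) reduce the domain of two given mixtures or probabilistic circuits to polynomial size. These reductions depend on the pair, whereas $\Psi$ sees one network at a time. Avital et al. (2026) and Smirnov (2026) characterize the distance between product measures up to constant factors, by formulas that involve both measures.

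### 2.2 Relation to Dimension Reduction in $\ell^1$

Dimension reduction is possible for subspaces (Talagrand, 1990) and for sparse vectors (Berinde et al., 2008). Path-liftings are dense in general, and they span $\mathbb R^N$. Bartal and Gottlieb (2014) preserve a bounded range of distances, or a power $d^\alpha$ with $\alpha<1$, whereas we need $d$ itself at all scales. The tensor sketches of Li et al. (2021) have size exponential in the order of the tensor, which here is the depth.

Our construction uses balanced allocations, whose uniqueness and monotonicity are classical (Fujishige, 1980; Hajek, 1990). Chen et al. (2020) use a related balancing to choose sampling rates for a fixed hypergraph. Our sampling step follows the sensitivity framework of Langberg and Schulman (2010). Averaging over a long range of sampling rates also appears in Li et al. (2021). The new step is to use the stability of balanced allocations to combine the sampling schemes of all parameters into one bi-Lipschitz map.

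Our lower bounds draw on the quadrilateral inequalities behind the diamond graph (Brinkman and Charikar, 2005; Lee and Naor, 2004), the Walsh-vector example of Charikar and Sahai (2002), and the information-theoretic approach of Regev (2013).

## 3 ReLU DAGs, Path-Lifting, and Flows

We use the DAG networks of Gonon et al. (2024, 2025), without isolated neurons. Each bias is treated as the weight of an edge leaving an extra input neuron. The parameters are then a vector $\theta\in\mathbb R^E$ indexed by the $n$ edges. Shared weights only restrict the set of parameters, so our upper bounds cover them, with $n$ still counting edges.

Let $\mathcal P$ be the set of paths from an input to an output, let $N=|\mathcal P|$, and let $L$ be the largest number of edges on a path. Thus $L\le n$ and $N\le n^L$. The path-lifting is

$$
\Phi_p(\theta)=\prod_{e\in p}\theta_e,\qquad p\in\mathcal P .
$$

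For $z\in\mathbb R^{\mathcal P}$, the *flows* through an edge $e$ and through a neuron $v$ are

$$
f_e(z)=\sum_{p\ni e}z_p,\qquad f_v(z)=\sum_{p\ni v}z_p .
$$

The letter $C$ denotes absolute constants, $t_+=\max(t,0)$, and $\log$ is the natural logarithm.

**Example (fully-connected network).** Let $\mathrm{FC}(L,W)$ be the network with $L\ge1$ weight matrices of size $W\times W$, where $W\ge2$, and no biases. Then $\mathcal P=[W]^{L+1}$. Every tensor $u_0\otimes\dots\otimes u_L$ with nonnegative factors is the path-lifting of nonnegative parameters. Indeed, give the edge $a\to b$ the weight $u_0(a)u_1(b)$ in the first layer and $u_\ell(b)$ in layer $\ell\ge2$.

## 4 An Almost Isometric Lifting of Polynomial Dimension

**Theorem 4.1.** *For every DAG network and every $\varepsilon\in(0,1]$, there is a map $\Psi:\mathbb R^E\to\mathbb R^k$ with*

$$
k\le C\,2^{10/\varepsilon}\,n^2L\log^2(2nN)
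$$

*such that, for all $\theta,\theta'\in\mathbb R^E$,*

$$
d(\theta,\theta')\le\|\Psi(\theta)-\Psi(\theta')\|_1\le(1+\varepsilon)\,d(\theta,\theta').
$$

Section 4.4 gives the idea of the proof, and Appendices A and B give the details. We first explain which features of the statement are unavoidable.

### 4.1 Why the exponential dependence on $1/\varepsilon$ is necessary

**Theorem 4.2.** *Let $\varepsilon\in(0,1]$. If a map into $\mathbb R^k$ has distortion $1+\varepsilon$ on the nonnegative parameters of $\mathrm{FC}(L,W)$, then*

$$
k\ge\max\Big(\frac n2,\ \frac{2^t}{8}\Big),\qquad t=\min\Big(\Big\lfloor\frac1{4\varepsilon}\Big\rfloor,\ (L+1)\lfloor\log_2W\rfloor\Big).
$$

The proof, in Appendix C, uses the following points. Label $2^{\lfloor\log_2W\rfloor}$ neurons of each layer by binary words of length $\lfloor\log_2W\rfloor$. The paths through these neurons become the binary words of length $m=(L+1)\lfloor\log_2W\rfloor$. For a word $a$ of length $|a|\le m$, let

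$$
z_a=2^{-m}\,\mathbf 1_{\{\text{words beginning with }a\}} . \tag{3}
$$

Each $z_a$ is a nonnegative product tensor of norm $2^{-|a|}$. If $|a|<m$, then $z_a=z_{a0}+z_{a1}$, and the two terms have disjoint supports. An almost isometric map must reproduce this splitting for about $1/\varepsilon$ generations.

Since $\Phi$ itself has distortion one in dimension $N$, Theorems 4.1 and 4.2 determine the optimal dimension up to a constant factor in the exponent.

**Corollary 4.3.** *Let $k^*$ be the least dimension in which $\mathrm{FC}(L,W)$ admits distortion $1+\varepsilon$. Uniformly in $L$, $W$ and $\varepsilon\in(0,1]$,*

$$
\log k^*=\Theta\big(\log n+\min(1/\varepsilon,\log N)\big).
$$

### 4.2 Why generic dimension reduction is not enough

One might first try a random linear projection of $\Phi$. No linear map works.

**Lemma 4.4.** *On any DAG network, if $A\in\mathbb R^{k\times N}$ and $A\Phi$ has distortion $D$ on $\mathbb R^E$, then $k\ge N/D^2$.*

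*Proof.* The image of $\Phi$ contains $0$ and every coordinate vector, so each column of $A$ has $\ell^1$-norm at most $D$. Hence $\|A\|_F\le D\sqrt N$. Draw $\theta$ uniformly from $\{-1,1\}^E$. The variables $\Phi_p(\theta)$ are orthonormal, and $\|\Phi(\theta)\|_1=N$. Therefore

$$
N\le\mathbb E\|A\Phi(\theta)\|_1\le\sum_{j=1}^k\|A_{j,\cdot}\|_2\le\sqrt k\,\|A\|_F\le D\sqrt{kN}.\qquad\square
$$

Nor does Theorem 4.1 follow from the small number of parameters and the low degree of $\Phi$. Start from the pair $(0,z_\emptyset)$ in (3). Replace each pair $(y,y+z_a)$ by the four pairs obtained by inserting the midpoints $y+z_{a0}$ and $y+z_{a1}$, and do this $m$ times. The result is the diamond configuration of Brinkman and Charikar (2005), which needs dimension $2^{\Omega(m/D^2)}$ at distortion $D$. Each of its points is a sum of at most $m$ path-liftings. The analogue of Theorem 4.1 is therefore false for such sums, although they have only $mn$ parameters and degree $L$.

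### 4.3 Implications for Lipschitz bounds and Markov chains

Combining Theorem 4.1 with (1) gives, whenever $\theta_e\theta'_e\ge0$ for all $e$,

$$
\|R_\theta(x)-R_{\theta'}(x)\|_1\le\max(\|x\|_\infty,1)\,\|\Psi(\theta)-\Psi(\theta')\|_1 .
$$

This bound is within a factor $1+\varepsilon$ of (1) for every pair.

The law of a Markov chain $(X_0,\dots,X_L)$ on $W$ states is a path-lifting of $\mathrm{FC}(L,W)$: take the transition probabilities as weights, and absorb the initial law into the first layer. The transitions may depend on time, so product distributions are included.

**Corollary 4.5.** *The set of all such laws, with the total variation distance, embeds with distortion $1+\varepsilon$ into $\ell^1$ of dimension $C\,2^{10/\varepsilon}L^5W^4\log^2W$.*

No mixing assumption or lower bound on the probabilities is needed.

### 4.4 Proof sketch of Theorem 4.1 (full proof in Appendices A and B)

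Write $\mu=|\Phi(\theta)|$. Let each path distribute its mass $\mu_p$ among its own edges so that the total loads are as equal as possible. Let $\sigma_p$ be the smallest load on $p$. The ratios $s_p=\mu_p/\sigma_p$ sum to at most $n$. Up to a factor $O(L)$, they also bound the share of a small displacement that one path can carry. They are therefore good sampling rates near $\theta$.

There are two obstacles. The rates change with $\theta$, and a path cannot enter or leave the sample abruptly without destroying the Lipschitz property. We give each path one copy for every dyadic rate, and we spread $\Phi_p(\theta)$ continuously over about $K$ rates above $s_p$. The key estimate is

$$
\sum_p\min(\mu_p,\mu'_p)\Big|\log\frac{\sigma_p}{\sigma'_p}\Big|\le\|\mu-\mu'\|_1 .
$$

It shows that spreading increases distances by a factor of at most $1+8/K$.

Each copy now has a sampling rate that does not depend on $\theta$. A single random sample of the copies preserves all distances and makes every lifted vector sparse. A linear embedding for sparse vectors finishes the construction.

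## 5 Path-Magnitudes as a Linear Lifting

Lemma 4.4 exploits sign changes. Since (1) concerns parameters with the same signs, we now ask what linear maps achieve when the signs are fixed. Flipping coordinates of $\Phi$ reduces this to nonnegative parameters.

Gonon et al. (2025, Section 5.2) prune weights according to their path-magnitudes

$$
\texttt{Path-Mag}(\theta)=\big(f_e(|\Phi(\theta)|)\big)_{e\in E}=\theta\odot\nabla_\theta\|\Phi(\theta)\|_1 ;
$$

see also the synaptic flow scores of Tanaka et al. (2020). This vector is computed by one forward and one backward pass. It is also a lifting in the sense of (2).

**Lemma 5.1.** *On any DAG network, if $\theta_e\theta'_e\ge0$ for all $e$, then*

$$
d(\theta,\theta')\le2\,\|\texttt{Path-Mag}(\theta)-\texttt{Path-Mag}(\theta')\|_1\le2L\,d(\theta,\theta').
$$

This is a version for path weights of the known subadditivity of total variation on Bayesian networks (Ding et al., 2021). Appendix D gives a direct proof. The next result shows that the loss in the depth is inherent to linear maps.

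**Theorem 5.2.** *Consider the nonnegative parameters of $\mathrm{FC}(L,W)$. If $A\in\mathbb R^{k\times N}$ and $A\Phi$ has distortion $D$, then*

$$
D\ge\frac{\log N}{200\log(2k+1)} .
$$

*Conversely, for every $k\ge n^2$, some such map has distortion at most $2+8\log N/\log k$.*

The proof is in Appendix E. When $L\le W^{O(1)}$, every linear lifting of polynomial dimension thus has distortion $\Omega(L)$. Path-magnitudes attain this order with only $n$ coordinates.

## 6 Conclusion

The path-metric needs only polynomially many coordinates at any fixed accuracy. On fully-connected networks the optimal dimension is $n^{\Theta(1)}2^{\Theta(\min(1/\varepsilon,\log N))}$. Linear maps behave differently: they need exponential dimension for bounded distortion, even when the signs are fixed.

Two questions remain. The first is whether the factor $n^2$ in Theorem 4.1 can be made nearly linear. The second is whether a lifting of bounded distortion can be evaluated in polynomial time, since a direct implementation of ours enumerates the paths.

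---

# Appendices

## A Flows and balanced loads

### A.1 A product formula

**Lemma A.1.** *For every $z=\Phi(\theta)$, with arbitrary signs, and every path $p$,*

$$
z_p\prod_{v\text{ interior to }p}f_v(z)=\prod_{e\in p}f_e(z).
$$

*Proof.* Let $\alpha_v$ be the sum of the weight products over all paths from an input to $v$. Let $\beta_v$ be the corresponding sum over paths from $v$ to an output. Thus $\alpha_v=1$ at inputs and $\beta_v=1$ at outputs. We have $f_v=\alpha_v\beta_v$ and $f_{u\to v}=\alpha_u\theta_{u\to v}\beta_v$. Multiply the second identity along $p$. $\square$

### A.2 Balanced loads

Let $\mu\in\mathbb R_+^{\mathcal P}$. An *allocation* is a family $\pi_{pe}\ge0$, indexed by the pairs with $e\in p$, such that $\sum_{e\in p}\pi_{pe}=\mu_p$ for every $p$. Its loads and path scales are

$$
\lambda_e=\sum_{p\ni e}\pi_{pe},\qquad\sigma_p=\min_{e\in p}\lambda_e .
$$

We choose an allocation that minimizes $\sum_e\lambda_e^2$. One exists by compactness, and it satisfies

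$$
\pi_{pe}>0\ \Longrightarrow\ \lambda_e=\sigma_p . \tag{4}
$$

Otherwise, moving a little of the mass of $p$ from $e$ to a less loaded edge of $p$ would decrease the objective. Primes denote the same objects for a second vector $\mu'$.

**Lemma A.2.** *For all $\mu,\mu'\in\mathbb R_+^{\mathcal P}$:*

1. *$\lambda_e\le f_e(\mu)$, $\ \mu_p\le L\sigma_p$, and $\sum_{p:\mu_p>0}\mu_p/\sigma_p\le n$.*
2. *$\|\lambda-\lambda'\|_1\le\|\mu-\mu'\|_1$. In particular, $\lambda$ is determined by $\mu$, and $|\sigma_p-\sigma'_p|\le\|\mu-\mu'\|_1$.*
3. *Summing over the paths with $\mu_p\mu'_p>0$,*

$$
\sum_p\min(\mu_p,\mu'_p)\,|\log(\sigma_p/\sigma'_p)|\le\|\mu-\mu'\|_1 .
$$

*Proof.* **Item 1.** The first bound follows from $\pi_{pe}\le\mu_p$. By (4), every positive $\pi_{pe}$ is at most $\lambda_e=\sigma_p$, which gives the second. Again by (4),

$$
\sum_{p:\mu_p>0}\frac{\mu_p}{\sigma_p}=\sum_{e:\lambda_e>0}\ \sum_{p\ni e}\frac{\pi_{pe}}{\lambda_e}\le n .
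$$

**Item 2.** Let $F=\{e:\lambda_e>\lambda'_e\}$. We claim that every path satisfies

$$
\sum_{e\in p\cap F}(\pi_{pe}-\pi'_{pe})\le(\mu_p-\mu'_p)_+ .
$$

This is clear if $\pi_{pe}=0$ for all $e\in p\cap F$. Otherwise, pick $e\in p\cap F$ with $\pi_{pe}>0$. For each edge $g\in p\setminus F$, (4) gives

$$
\lambda'_g\ge\lambda_g\ge\lambda_e>\lambda'_e ,
$$

so $\pi'_{pg}=0$. Thus $\pi'$ places all of $\mu'_p$ in $F$, and the claim follows.

Summing over $p$ gives $\sum_e(\lambda_e-\lambda'_e)_+\le\sum_p(\mu_p-\mu'_p)_+$. Add the symmetric inequality.

**Item 3.** Suppose that $\mu_p\mu'_p>0$ and $\pi_{pe}>0$. Then $\sigma_p=\lambda_e>0$ and $0<\sigma'_p\le\lambda'_e$, so

$$
\big(\log(\sigma'_p/\sigma_p)\big)_+\le(\lambda'_e-\lambda_e)_+/\lambda_e .
$$

Multiplying by $\pi_{pe}$ and summing gives

$$
\sum_p\mu_p\big(\log(\sigma'_p/\sigma_p)\big)_+\le\sum_e(\lambda'_e-\lambda_e)_+ .
$$

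Add the symmetric inequality and apply item 2. $\square$

## B Proof of Theorem 4.1

Besides the Bernstein and Chernoff inequalities, we use two published results.

**Sign patterns** (Warren, 1968; Pollack and Roy, 1993). A family of $m$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables realizes at most $(Cm\Delta)^v$ sign vectors in $\{-,0,+\}^m$.

**Sparse vectors** (Berinde et al., 2008). For $s\ge1$, $m\ge2$ and $\eta\in(0,1)$, there is a matrix $T$ with at most $Cs\eta^{-2}\log m$ rows such that $(1-\eta)\|y\|_1\le\|Ty\|_1\le\|y\|_1$ for every $y\in\mathbb R^m$ with at most $s$ nonzero entries.

Fix

$$
K=\lceil9/\varepsilon\rceil,\qquad\eta=\varepsilon/100,\qquad H=2nN/\eta .
$$

Throughout, $z=\Phi(\theta)$ and $\mu=|z|$, and $\lambda,\sigma$ are the loads and scales of $\mu$. Primes refer to $\theta'$. We write $d=\|z-z'\|_1$, so that $\|\mu-\mu'\|_1\le d$.

**Step 1 – Spreading each path over dyadic rates.** Define

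$$
s_p=\max(1/N,\ \mu_p/\sigma_p),
$$

where the ratio is read as zero if $\mu_p=0$. By Lemma A.2, $s_p\in[1/N,L]$ and $\sum_ps_p\le n+1$. If $\mu_p\mu'_p>0$, then

$$
|\log(s_p/s'_p)|\le|\log(\mu_p/\mu'_p)|+|\log(\sigma_p/\sigma'_p)| . \tag{5}
$$

We will repeatedly use the following inequalities for $a,b>0$:

$$
\min(a,b)\,|\log(a/b)|\le|a-b|\le\max(a,b)\,|\log(a/b)| . \tag{6}
$$

Together, (5), (6) and item 3 of Lemma A.2 give

$$
\sum_p\min(\mu_p,\mu'_p)\,|\log(s_p/s'_p)|\le2d . \tag{7}
$$

For $j\in\mathbb Z$, let $\chi_j$ be the continuous function on $(0,\infty)$ that vanishes outside $(2^{j-K},2^{j+1})$, equals $1/K$ on $[2^{j-K+1},2^j]$, and is affine on each of the two remaining intervals.

On $[2^i,2^{i+1}]$, the function $\chi_i$ falls from $1/K$ to $0$ and $\chi_{i+K}$ rises from $0$ to $1/K$. The $K-1$ functions between them equal $1/K$, and all the others vanish. Hence $\sum_j\chi_j=1$. Moreover, the absolute slopes at a point $s$ inside this interval sum to $2/(K2^i)\le4/(Ks)$. By integration,

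$$
\sum_j|\chi_j(s)-\chi_j(s')|\le\frac4K\,|\log(s/s')| . \tag{8}
$$

Let $\mathcal J=\{j\in\mathbb Z:1/(2N)<2^j<2^KL\}$. This set contains every $j$ for which some $\chi_j(s_p)$ can be nonzero. Let $\mathcal I=\mathcal P\times\mathcal J$, so that $|\mathcal I|\le H^2$. Define $\Lambda:\mathbb R^E\to\mathbb R^{\mathcal I}$ by

$$
\Lambda_{pj}(\theta)=z_p\,\chi_j(s_p).
$$

We abbreviate $\Lambda=\Lambda(\theta)$ and $\Lambda'=\Lambda(\theta')$. If $\Lambda_{pj}\ne0$, then $2^j<2^Ks_p$. Summing a geometric series for each path gives

$$
\sum_{(p,j):\,\Lambda_{pj}\ne0}2^j\le2^{K+1}(n+1). \tag{9}
$$

**Step 2 – Spreading almost preserves distances.** If $\mu_p\le\mu'_p$, write

$$
\Lambda_{pj}-\Lambda'_{pj}=(z_p-z'_p)\,\chi_j(s'_p)+z_p\big(\chi_j(s_p)-\chi_j(s'_p)\big).
$$

Otherwise, exchange the roles of the two parameters. In both cases (8) gives

$$
\sum_j|\Lambda_{pj}-\Lambda'_{pj}|\le|z_p-z'_p|+\frac4K\min(\mu_p,\mu'_p)\,|\log(s_p/s'_p)| . \tag{10}
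$$

The left side is also at least $|z_p-z'_p|$, because $\sum_j\Lambda_{pj}=z_p$. Summing over $p$ and using (7),

$$
d\le\|\Lambda-\Lambda'\|_1\le(1+8/K)\,d . \tag{11}
$$

**Step 3 – A bound on each coordinate.** We claim that, for all $\theta,\theta'$ and all $(p,j)$,

$$
|\Lambda_{pj}-\Lambda'_{pj}|\le24L\,2^j\,d . \tag{12}
$$

Let $\tau=\min(\sigma_p,\sigma'_p)$. By Lemma A.2, both scales are at most $\tau+d$. Note also that

$$
\chi_j(s_p)\ne0\ \Longrightarrow\ \mu_p\le2^{j+1}\sigma_p . \tag{13}
$$

*Case (i): $\tau\le2Ld$.* By (13),

$$
|\Lambda_{pj}|+|\Lambda'_{pj}|\le2^{j+1}(\sigma_p+\sigma'_p)\le2^{j+1}(4L+1)\,d ,
$$

which implies (12).

*Case (ii): $\tau>2Ld$.* By item 1 of Lemma A.2, the flows of $\mu$ and $\mu'$ through every edge of $p$ are at least $\tau$. The same then holds for every neuron of $p$. Corresponding flows differ by at most $d$.

Apply Lemma A.1 to $\mu=\Phi(|\theta|)$ and $\mu'=\Phi(|\theta'|)$. It shows that $\mu_p,\mu'_p>0$. The formula involves at most $2L-1$ flows, so (6) and (5) give

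$$
|\log(\mu_p/\mu'_p)|\le(2L-1)\,d/\tau<1,\qquad|\log(s_p/s'_p)|\le2Ld/\tau . \tag{14}
$$

Next we show that $z_p$ and $z'_p$ have the same sign. Let $y$ be the path-lifting of the weights $|\theta_e|\operatorname{sgn}(\theta_e\theta'_e)$, so that $y_q=\mu_q\operatorname{sgn}(z_qz'_q)$ for every path $q$. If $y_q\ne\mu_q$, then $z_qz'_q\le0$ and hence $\mu_q\le|z_q-z'_q|$. Thus $\|y-\mu\|_1\le2d$. All flows of $y$ along $p$ are therefore at least $\tau-2d>0$. Lemma A.1 gives $y_p>0$, as required.

If $\chi_j(s_p)=\chi_j(s'_p)=0$, there is nothing to prove. By symmetry, assume that $\chi_j(s_p)\ne0$. Since $\sigma_p\le3\tau/2$, (13) and (14) give

$$
\mu_p\le3\cdot2^j\tau,\qquad\mu'_p\le9\cdot2^j\tau .
$$

By (6) and (14), $|z_p-z'_p|=|\mu_p-\mu'_p|\le18L\,2^jd$. Since $K\ge4$, the last term of (10) is at most $6L\,2^jd$. This proves (12).

**Step 4 – Reduction to finitely many vectors.** For a pair with $d>0$, let

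$$
u=|\Lambda-\Lambda'|/d\in\mathbb R_+^{\mathcal I}.
$$

By (11), $\|u\|_1\le2$. Let $\tilde u$ be obtained by rounding each entry of $u$ down to a multiple of

$$
\gamma=\frac{\eta}{2N|\mathcal I|}\ge H^{-3}.
$$

We claim that there are at most $H^{Cn}$ possible vectors $\tilde u$, and at most $H^{Cn}$ possible supports of $\Lambda(\theta)$.

Treat $(\theta,\theta',\lambda,\lambda',d)$ as $4n+1$ free real variables, which can only increase the number of sign patterns. Consider the polynomials

$$
\Phi_p(\theta),\qquad\lambda_e-\lambda_g,\qquad\pm\Phi_p(\theta)-c\lambda_e ,
$$

for all paths $p$, all edges $e,g$, and all $c\in\{1/N\}\cup\{2^j:j\in\mathcal J\}$. Include their primed versions.

At a point that comes from actual parameters, the signs of these polynomials determine the sign of $z_p$ and an edge $e\in p$ with $\lambda_e=\sigma_p$. When $z_p\ne0$, they also locate $\mu_p/\sigma_p$ relative to $1/N$ and to every power of two in $[1/N,L]$. They therefore determine the support of $\Lambda$. For each $(p,j)$, they also select a valid formula

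$$
\Lambda_{pj}=0\qquad\text{or}\qquad\Lambda_{pj}=\Phi_p(\theta)\Big(a+b\,\frac{\Phi_p(\theta)}{\lambda_e}\Big)\ \text{ with }\lambda_e>0 ,
$$

from a fixed list of $O(n)$ formulas with constant coefficients $a,b$.

Now take every $(p,j)$, every pair $F,F'$ of such formulas, and every multiple $t$ of $\gamma$ in $[0,2]$. Add the two polynomials obtained from $\pm(F-F')-td$ by clearing the denominators. The denominators of the selected formulas are positive, so the signs of the enlarged family decide every inequality $u_{pj}\ge t$. Hence they determine $\tilde u$.

The family has $H^{O(1)}$ members, of degree at most $2L+1$. The bound on sign patterns proves the claim.

**Step 5 – One sample for all parameters.** Let $M=\lceil C_1\eta^{-2}nL\log H\rceil$, where $C_1$ is a large absolute constant, and set

$$
r_j=\min(1,M2^j)\ge1/(2N)\qquad(j\in\mathcal J).
$$

Let $S$ be a random diagonal matrix indexed by $\mathcal I$, with independent entries. The entry at $(p,j)$ equals $1/r_j$ with probability $r_j$, and is zero otherwise.

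Fix one of the vectors $\tilde u$. Then $\|S\tilde u\|_1$ is a sum of independent nonnegative terms, and its mean is $\|\tilde u\|_1\le2$. The terms with $r_j=1$ are deterministic. By (12), the others are at most $24L/M$, so the variance is at most $48L/M$. Bernstein's inequality gives

$$
\mathbb P\Big(\big|\|S\tilde u\|_1-\|\tilde u\|_1\big|>\eta\Big)\le2\exp\Big(-\frac{\eta^2M}{112L}\Big).
$$

Next fix one of the possible supports of $\Lambda$. By (9), the expected number of its coordinates that $S$ retains is at most

$$
B=2^{K+1}(n+1)M .
$$

By Chernoff's inequality, this number exceeds $2B$ with probability at most $\exp(-B/3)$.

For $C_1$ large enough, Step 4 and a union bound give a matrix $S$ for which none of these bad events occurs. Fix this matrix. Every vector $S\Lambda(\theta)$ then has at most $2B$ nonzero entries.

By the choice of $\gamma$, rounding decreases each of $\|u\|_1$ and $\|Su\|_1$ by at most $\eta$. Hence $\big|\|Su\|_1-\|u\|_1\big|\le2\eta$. With (11), this gives

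$$
(1-2\eta)\,d\le\|S\Lambda-S\Lambda'\|_1\le(1+8/K+2\eta)\,d
$$

for all pairs with $d>0$. If $d=0$, it holds because $\Lambda=\Lambda'$.

**Step 6 – Compressing sparse vectors.** The differences $S\Lambda-S\Lambda'$ have at most $4B$ nonzero entries. Take the matrix $T$ for sparse vectors with $s=4B$ and $m=|\mathcal I|$, and define

$$
\Psi(\theta)=\frac{TS\Lambda(\theta)}{1-3\eta}.
$$

Since $(1-\eta)(1-2\eta)\ge1-3\eta$ and $\eta=\varepsilon/100$, we obtain

$$
d\le\|\Psi(\theta)-\Psi(\theta')\|_1\le\frac{1+8\varepsilon/9+2\eta}{1-3\eta}\,d\le(1+\varepsilon)\,d .
$$

Finally, the dimension is

$$
O(B\eta^{-2}\log H)=O\big(2^{9/\varepsilon}\varepsilon^{-4}n^2L\log^2H\big)=O\big(2^{10/\varepsilon}n^2L\log^2(2nN)\big).\qquad\square
$$

## C Proof of Theorem 4.2

Let $\Psi$ have distortion $1+\varepsilon$ on the nonnegative parameters.

**Step 1 – The bound $k\ge n/2$.** Consider the positive parameters whose outgoing weights sum to one at every non-output neuron. They form an open subset of an affine space of dimension $LW(W-1)\ge n/2$. On this set $\theta_{u\to v}=f_{u\to v}(\Phi(\theta))/f_u(\Phi(\theta))$, so $\Phi$ is injective. By (2), $\Psi$ is continuous and injective there. Invariance of domain gives $k\ge n/2$.

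**Step 2 – Each splitting is almost preserved.** Regard $\Psi$ as a function of the path-lifting, and translate it so that $\Psi(0)=0$. Separating the positive and negative parts of each coordinate is an $\ell^1$-isometry into $\mathbb R_+^{2k}$. Let $y_a\in\mathbb R_+^{2k}$ be the resulting image of the point $z_a$ in (3).

For nonnegative numbers $u,v,c$,

$$
|c-\max(u,v)|\le u+v+|c-u|+|c-v|-c-|u-v| .
$$

Indeed, if $u\ge v$, the right side equals $|c-u|+2v+|c-v|-c$, and $|c-v|\ge c-v$.

Apply this coordinatewise with $(u,v,c)=(y_{a0},y_{a1},y_a)$. The quadrilateral $0,z_{a0},z_a,z_{a1}$ has four sides of length $2^{-|a|}/2$ and two diagonals of length $2^{-|a|}$. Summing over the coordinates and using (2),

$$
\|y_a-\max(y_{a0},y_{a1})\|_1\le2(1+\varepsilon)2^{-|a|}-2\cdot2^{-|a|}=2\varepsilon\,2^{-|a|}. \tag{15}
$$

**Step 3 – Each coordinate follows one branch.** Set $I_\emptyset=[2k]$. Split $I_a$ into $I_{a0}$ and $I_{a1}$ by sending $i$ to $I_{a0}$ if $y_{a0}(i)\ge y_{a1}(i)$, and to $I_{a1}$ otherwise. Let $w_a=\sum_{i\in I_a}y_a(i)$. Then $w_\emptyset\ge1$, and (15) gives

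$$
w_{a0}+w_{a1}\ge w_a-2\varepsilon\,2^{-|a|}.
$$

After $t$ generations,

$$
\sum_{|a|=t}w_a\ge1-2\varepsilon t\ge1/2 .
$$

At most $2k$ terms of this sum are nonzero, and each is at most $\|y_a\|_1\le2\cdot2^{-t}$. Therefore $k\ge2^t/8$. $\square$

## D Proof of Lemma 5.1

The proof allows parallel edges, which we need in Appendix E. Let $\mu=|\Phi(\theta)|$ and $\mu'=|\Phi(\theta')|$, with flows $f$ and $f'$. The sign assumption gives $d(\theta,\theta')=\|\mu-\mu'\|_1$. Each path has at most $L$ edges, so $\sum_e|f_e-f'_e|\le L\,d(\theta,\theta')$.

For the other inequality, let $\mu^u$ be the vector indexed by the paths from an input to the neuron $u$. Each entry is the total $\mu$-mass of the full paths that extend the given one. Define $\mu^e$ in the same way for the paths whose last edge is $e$, and set $\delta_e=\|\mu^e-\mu'^e\|_1$.

Fix a hidden neuron $u$. There is a probability vector $(P_e)$ on the edges leaving $u$ such that $\mu^e=P_e\mu^u$, and hence $f_e=P_ef_u$. To see this, use the notation of Lemma A.1 for $|\theta|$. If $\beta_u>0$, take $P_{u\to v}=|\theta_{u\to v}|\beta_v/\beta_u$. Otherwise $\mu^u$ and all the $\mu^e$ vanish, and any probability vector works.

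Define $P'$ likewise. Then

$$
\begin{aligned}
\delta_e&\le P_e\|\mu^u-\mu'^u\|_1+|P_e-P'_e|\,f'_u\\
&\le P_e\|\mu^u-\mu'^u\|_1+P_e|f_u-f'_u|+|f_e-f'_e| .
\end{aligned}
$$

We have $\|\mu^u-\mu'^u\|_1=\sum_{e\text{ entering }u}\delta_e$ and $f_u=\sum_{e\text{ leaving }u}f_e$. Therefore

$$
\sum_{e\text{ leaving }u}\delta_e\le\sum_{e\text{ entering }u}\delta_e+2\sum_{e\text{ leaving }u}|f_e-f'_e| .
$$

This also holds when $u$ is an input, since then $\delta_e=|f_e-f'_e|$ for each edge leaving $u$.

Sum over all non-output neurons. The edges entering hidden neurons cancel, which leaves

$$
\|\mu-\mu'\|_1=\sum_{e\text{ entering an output}}\delta_e\le2\sum_e|f_e-f'_e| .\qquad\square
$$

## E Proof of Theorem 5.2

### E.1 Upper bound

Let $b=\lfloor\log k/(2\log W)\rfloor$, which is at least $2$ because $k\ge n^2\ge W^4$. Divide the weight layers into $\lceil L/b\rceil$ consecutive blocks of at most $b$ layers. Replace each path across a block by a single edge that carries the product of its weights.

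The resulting multigraph has the same path-lifting. It has depth $\lceil L/b\rceil$ and at most $LW^{b+1}\le n\sqrt k\le k$ edges. Its edge flows are linear in $\Phi(\theta)$. By Lemma 5.1, twice the vector of these flows has distortion at most

$$
2\lceil L/b\rceil\le2+8\log N/\log k .
$$

### E.2 Lower bound

Put $m=L+1$ and $h=\log(2k+1)\ge1$.

**Step 1 – From a linear map to a channel.** The columns of $A/D$ have $\ell^1$-norm at most one, because $0$ and the coordinate vectors are path-liftings of nonnegative parameters. Split each row into its positive and negative parts, and add one row to make every column sum to one. This gives a column-stochastic matrix $Q$ with $2k+1$ rows such that

$$
\|Qv\|_1\ge\|Av\|_1/D\ge\|v\|_1/D \tag{16}
$$

whenever $v$ is a difference of two such path-liftings. The inequality extends to limits of multiples of these differences.

Let $X$ be uniform on $[W]^m$, and draw a row index $J$ according to column $X$ of $Q$. Let $g(r)$ be the average of the mutual information $I(X_U;J)$ over the sets $U\subseteq[m]$ of size $r$. By the chain rule, $g(r)-g(r-1)$ is the average of $I(X_i;J\mid X_{U\setminus i})$ over $|U|=r$ and $i\in U$.

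Since $0\le g\le h$, some $r>m/2$ satisfies $g(r)-g(r-1)\le2h/m$. We can therefore fix a set $U$ with $|U|>m/2$ and

$$
\Gamma:=\sum_{i\in U}I(X_i;J\mid X_{U\setminus i})\le2h . \tag{17}
$$

**Step 2 – A long tangent vector.** Given $X_U$, let $\nu^{iw}$ be the uniform distribution on the paths that agree with $X$ on $U\setminus i$ and take the value $w$ at position $i$. Here $i\in U$ and $w\in[W]$. Let $\bar\nu^i$ be the average of $\nu^{iw}$ over $w$.

Take independent uniform signs $\xi_{iw}$, and define

$$
v=\sum_{i,w}\xi_{iw}(\nu^{iw}-\bar\nu^i)=\sum_{i,w}c_{iw}\nu^{iw},\qquad c_{iw}=\xi_{iw}-\frac1W\sum_{w'}\xi_{iw'} .
$$

Let $z_t^\pm$ be the product tensor whose factor at $i\in U$ is $\mathbf 1_{\{X_i\}}+t\,(\pm c_{i\cdot})_+$, and whose other factors are uniform distributions. Then $v=\lim_{t\downarrow0}(z_t^+-z_t^-)/t$, so (16) applies to $v$.

The distributions $\nu^{iw}$ with $w\ne X_i$ have pairwise disjoint supports. These supports also avoid that of $\nu^{iX_i}$, which does not depend on $i$. Since $|c_{iw}|=\xi_{iw}c_{iw}$, we have $\mathbb E|c_{iw}|=1-1/W$. Thus

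$$
\mathbb E\|v\|_1\ge|U|\,(W-1)(1-1/W)\ge mW/8 . \tag{18}
$$

**Step 3 – Its image is short.** Write $q^{iw}=Q\nu^{iw}$, $\bar q^i=Q\bar\nu^i$ and $q=q^{iX_i}$. Averaging over the signs gives

$$
\mathbb E\|Qv\|_1\le\mathbb E\sum_j\Big(\sum_{i,w}(q_j^{iw}-\bar q_j^i)^2\Big)^{1/2}. \tag{19}
$$

Let $\varphi(t)=t\log t-t+1$, which satisfies $\varphi(t)\ge(\sqrt t-1)^2$. Put

$$
\kappa_{iwj}=\bar q^i_j\,\varphi(q^{iw}_j/\bar q^i_j).
$$

If $\bar q_j^i=0$, then all the $q_j^{iw}$ vanish and we set $\kappa_{iwj}=0$. The sum $\sum_j\kappa_{iwj}$ is the Kullback–Leibler divergence of $q^{iw}$ from $\bar q^i$. Therefore

$$
\mathbb E\sum_{i,w,j}\kappa_{iwj}=W\Gamma,\qquad\mathbb E\sum_{i,j}\Big(\sqrt{q_j}-\sqrt{\bar q^i_j}\Big)^2\le\Gamma .
$$

Since $\bar q_j^i\le2q_j+2\big(\sqrt{q_j}-\sqrt{\bar q_j^i}\big)^2$, the second bound implies

$$
\mathbb E\sum_j\max_i\bar q_j^i\le2+2\Gamma . \tag{20}
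$$

We split the terms in (19) according to the ratio $t=q_j^{iw}/\bar q_j^i$.

- If $t>4\sqrt W$, then $\varphi(t)\ge\frac t2\log W$. Hence $|q_j^{iw}-\bar q_j^i|\le2\kappa_{iwj}/\log W$.
- If $t\le4\sqrt W$, then $(t-1)^2\le(\sqrt t+1)^2\varphi(t)\le16\sqrt W\varphi(t)$. Hence $(q_j^{iw}-\bar q_j^i)^2\le16\sqrt W\,\bar q_j^i\,\kappa_{iwj}$.

For the first group, bound the Euclidean norm by the $\ell^1$-norm. For the second, use Cauchy–Schwarz and (20). This gives

$$
\mathbb E\|Qv\|_1\le\frac{2W\Gamma}{\log W}+4W^{1/4}\sqrt{(2+2\Gamma)\,W\Gamma}\le\frac{25\,Wh}{\log W}.
$$

The last inequality uses (17), $h\ge1$ and $W^{-1/4}\log W\le3/2$.

Combining this with (16) and (18) gives

$$
D\ge\frac{m\log W}{200\,h}=\frac{\log N}{200\log(2k+1)} .\qquad\square
$$
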